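# Exact minimax rates for nonparametric regression under moment conditions only

Claude

*Autonomous unpublished manuscript*

## Summary

A $(p,C)$-smooth regression function on $\mathbb R^d$ is to be estimated from an i.i.d. sample, with the error measured in $L_2$ of the design distribution. Kohler, Krzyżak and Walk (2009) obtained Stone's rate $n^{-2p/(2p+d)}$ for $p\le1$, a bounded regression function, a bounded conditional variance, and $\mathbf E\|X\|^\beta<\infty$ with $\beta>2p$. We remove the restrictions on $p$ and $\beta$, replace both boundedness assumptions by moment conditions, and determine the minimax risk up to a constant factor. This gives a necessary and sufficient condition for Stone's rate, the exact logarithmic loss in a critical case, and the exact slower rate in all other cases. No density of $X$ is assumed. The upper bound is attained by a linear estimate built from least squares fits with bounded leverage. We also give a version that needs no knowledge of the smoothness or of $\beta$.

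*Key words and phrases:* Regression, minimax rate of convergence, unbounded data, moment conditions, leverage, adaptation.

## 1 Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. with values in $\mathbb R^d\times\mathbb R$, and suppose that $Y$ is square integrable. Write $\mu$ for the law of $X$, and put
$$m(x)=\mathbf E\{Y|X=x\},\qquad \sigma^2(x)=\mathrm{Var}\{Y|X=x\}.$$
The mean squared error of a predictor $f(X)$ exceeds that of $m(X)$ by $\int|f-m|^2d\mu$. An estimate $m_n$ based on $n$ observations is therefore judged by its risk $\mathbf E\int|m_n-m|^2d\mu$.

The risk can be made to tend to zero for every distribution (Stone (1977)), but the convergence may be arbitrarily slow (see Chapter 3 of Györfi et al. (2002)). Rates thus refer to a class $\mathcal D$ of distributions, and the benchmark is the minimax risk
$$\mathcal R_n(\mathcal D)=\inf_{m_n}\sup_{(X,Y)\in\mathcal D}\mathbf E\int|m_n-m|^2d\mu .$$
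We use the usual notion of smoothness.

**Definition 1** *Let $p,C>0$ and $k=\lceil p\rceil-1$. A function $m:\mathbb R^d\to\mathbb R$ is $(p,C)$-smooth if each partial derivative $\partial m$ of order $k$ exists and satisfies $|\partial m(x)-\partial m(z)|\le C\|x-z\|^{p-k}$ for all $x,z\in\mathbb R^d$.*

For such functions and a regular design on a cube, Stone (1982) found the optimal rate $n^{-2p/(2p+d)}$. Kohler (2000) showed that for bounded $X$ and $Y$ no regularity of the design is needed. Stone's Question 1, on unbounded $X$, was answered for $p\le1$ by Kohler, Krzyżak and Walk (2009). They proved that if $m$ and $\sigma$ are bounded and $\mathbf E\|X\|^\beta\le M$ with $\beta>2p$, then a kernel estimate has risk at most a constant times
$$C^{2d/(2p+d)}n^{-2p/(2p+d)}.\tag{1}$$
They also showed that this rate is unattainable for $\beta<2p$, without determining the rate for $\beta\le2p$. Kohler, Krzyżak and Walk (2006) contains related results for partitioning and nearest neighbor estimates.

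Several later results on unbounded designs assume a locally regular density. Zhao and Lai (2021) treat smoothness of order two, with bounded or unbounded $m$ and bounded $\sigma$. Zamolodtchikov (2026) obtains rates up to logarithmic factors, also under covariate shift, for bounded $m$, $p\le1$ and subexponential errors. Nguyen et al. (2026) adapt, up to a logarithmic factor, to Sobolev smoothness at most one, for bounded $m$ and $\sigma$ and designs with exponential tails. The estimate of Forster and Warmuth (2002) needs no condition on the design. Its risk bounds in Mourtada, Vaškevičius and Zhivotovskiy (2021) and Yang, Kuchibhotla and Tchetgen Tchetgen (2023) require that $\mathbf E\{Y^2|X\}$ be bounded, which again means that $m$ and $\sigma$ are bounded.

Here none of $X$, $m$ and $\sigma$ has to be bounded. We assume that $\|X\|$, $m(X)$ and $\sigma(X)$ have bounded moments of orders $\beta>0$, $r>2$ and $s\ge2$, and we find the exact order of the minimax risk for every $p>0$. Two special cases illustrate the result.

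* For bounded $m$ and $\sigma$, the bound (1) holds for all $p>0$ when $\beta>2p$. The minimax rate is $(\log n/n)^{2p/(2p+d)}$ when $\beta=2p$, and $n^{-\beta/(\beta+d)}$ when $\beta<2p$. One estimate without tuning parameters attains all these rates.
* If only $\mathbf E\|X\|^\beta$ and $\mathbf E|Y|^r$ are bounded, Stone's rate is attainable if and only if $2p/\beta+4p/(dr)<1$ and, in case $p>1$, also $r\ge2+4p/d$.

The difficulty is that $m$ and $\sigma$ may be large on an unknown set of small probability, and that polynomial fits may be unstable on the same set. We handle it by weighting the design points so that none has large leverage. This gives good predictions at half of the points or more. The other points are passed on to a new fit, and the step is repeated.

Several ingredients are known. The existence of the weights is due to Cohen et al. (2015), who used them for matrix approximation. The leave-one-out argument is in the spirit of Forster and Warmuth (2002). Smoothing differently in the tails of the design is the idea of Kohler, Krzyżak and Walk (2006, 2009); see also Gadat, Klein and Marteau (2016). Our lower bounds use the standard hypercube method, in the critical case with bumps at many distances from the origin as in Kohler, Krzyżak and Walk (2009). Adaptation is obtained by linear aggregation in the sense of Nemirovski (2000).

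We write $\|x\|$ for the Euclidean norm, $\|f\|_q$ for the norm of $L_q(\mu)$, and $|S|$ for the cardinality of a set. We put $t_+=\max\{t,0\}$ and $1/\infty=0$. The letter $c$ denotes positive constants that may change from line to line.

Section 2 describes the estimates and states three theorems, which are proved in Sections 3, 4 and 5.

## 2 Main results

Let $p,\beta,C,L,M,\sigma_0\in(0,\infty)$, $2<r\le\infty$ and $2\le s\le\infty$. Let $\mathcal D$ be the class of all distributions of $(X,Y)$ such that

(B1) $\|m\|_r\le L$;

(B2) $m$ is $(p,C)$-smooth;

(B3) $\|\sigma\|_s\le\sigma_0$;

(B4) $\mathbf E\|X\|^\beta\le M$.

The rate is governed by
$$\kappa=\max\Big\{\frac{2p}\beta,\frac2r\Big\}+\frac{4p}{d\min\{r,s\}},\qquad d^*=d\cdot\max\Big\{1,\frac{\kappa-2/r}{1-2/r}\Big\}.\tag{2}$$
Call the parameters *critical* if
$$\kappa=\frac{2p}\beta+\frac{4p}{ds}=1 .$$
For $n\ge3$ put $\bar n=n/\log n$ in the critical case and $\bar n=n$ otherwise, and set
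$$\varepsilon=C^{2d/(2p+d^*)}\,\bar n^{-2p/(2p+d^*)}.$$
Throughout we abbreviate
$$a=\frac{2p}\beta,\quad b=\frac2r,\quad g=\frac2s,\quad\lambda=\frac{2p}d,\quad\Delta=\frac{d^*}d,\quad\eta=(g-b)_+ .$$

The estimate is constructed in three stages.

**From matrices to estimates.** Let $\nu=n+1$. Suppose that a $\nu\times\nu$ matrix $W(\mathbf x)$ with zero diagonal is assigned measurably to every $\mathbf x=(x_1,\dots,x_\nu)\in(\mathbb R^d)^\nu$. For $x\in\mathbb R^d$ put
$$\mathbf x^i=(X_1,\dots,X_{i-1},x,X_i,\dots,X_n),\qquad\mathbf y^i=(Y_1,\dots,Y_{i-1},0,Y_i,\dots,Y_n)^\top,$$
and define
$$m_n(x)=\frac1\nu\sum_{i=1}^\nu\big(W(\mathbf x^i)\,\mathbf y^i\big)_i.\tag{3}$$
It remains to specify $W$ for a fixed $\mathbf x$.

**A fit with bounded leverage.** Let $T\subseteq\{1,\dots,\nu\}$, let $V$ be a finite-dimensional linear space of functions, and let $0<\alpha\le1/2$. Consider all $u\in[0,1]^T$ with
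$$u_if(x_i)^2\le\alpha\sum_{l\in T}u_lf(x_l)^2\qquad(i\in T,\ f\in V).\tag{4}$$
They form a compact set that contains $0$ and is closed under coordinatewise maxima. Hence the maximizer of $\sum_iu_i$ is the greatest element of this set. Denote it by $u$, and put $G=\{i\in T:u_i=1\}$.

Let $H$ be the orthogonal projection of $\mathbb R^T$ onto $\{(\sqrt{u_l}f(x_l))_{l\in T}:f\in V\}$. Since $H_{ii}$ is the maximum of $z_i^2$ over the unit ball of this subspace, (4) gives $H_{ii}\le\alpha$. The *fit* $(T,V,\alpha)$ consists of the set $G$ and, for $i\in G$, the rows
$$W_{il}=\frac{H_{il}\sqrt{u_l}}{1-H_{ii}}\quad(l\in T\setminus\{i\}),\qquad W_{il}=0\quad\text{for all other }l.\tag{5}$$
Row $i$ is the weighted least squares prediction at $x_i$ computed without the $i$-th response.

**Iteration.** Choose integers $k,J\ge0$ and numbers $Q>0$, $\gamma\in\mathbb R$. Put $D=\binom{k+d}d$ and $w_j=2^{-j}$. For $0\le j<J$ let
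$$K_j=\min\Big\{\big\lceil(Qw_j^\gamma)^{1/d}\big\rceil,\Big\lfloor\Big(\frac{\nu w_j}{12D}\Big)^{1/d}\Big\rfloor\Big\},\qquad\alpha_j=\frac{6DK_j^d}{\nu w_j},\qquad q_j=\Big\lfloor\frac{\nu w_j}6\Big\rfloor.\tag{6}$$
We call $(k,J,Q,\gamma)$ *admissible* if all $K_j\ge1$. In that case $0<\alpha_j\le1/2$.

Let $R_j$ be the $(q_j+1)$-th largest of $1+\|x_1\|,\dots,1+\|x_\nu\|$. Partition $[-R_j,R_j]^d$ into $K_j^d$ equal cubes, and let $V_j$ be the space of piecewise polynomials of total degree at most $k$ on this partition.

Start with $S_0=\{1,\dots,\nu\}$. For $j=0,\dots,J-1$ put
$$T_j=\{i\in S_j\setminus F_j:\ 1+\|x_i\|\le R_j\},$$
where $F_j$ is a set of at most $q_j$ withheld indices. The fit $(T_j,V_j,\alpha_j)$ gives a set $G_j$ and the rows of $W$ with index in $G_j$. Continue with $S_{j+1}=S_j\setminus G_j$. The rows with index in $S_J$ are zero.

The matrix is measurable in $\mathbf x$, because each coordinate of the greatest solution of (4) is upper semicontinuous in the values of a spanning system of $V$ at the design points.

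We take $F_j=\emptyset$, with one exception. For critical parameters with $s=2$, we let $W$ be a convex combination of the matrices obtained from different sets $F_j$, as specified in Step 6 of Section 3.

For Theorem 1 the parameters are
$$k=\lceil p\rceil-1,\qquad J=\min\big\{j\ge0:w_j\le12(D+a)\varepsilon^{1/(1-b)}\big\},\qquad\gamma=\frac{1-a+g}{1+\lambda},\tag{7}$$
$$Q^{1+\lambda}=\begin{cases}C^2n(\log n)^{g-a}&\text{in the critical case,}\\ C^2n&\text{otherwise.}\end{cases}\tag{8}$$

**Theorem 1** *Let $C\ge1$ and $n\ge3$. The parameters (7), (8) are admissible, and for every distribution satisfying (B1)–(B4) the estimate (3) satisfies*
$$\mathbf E\int|m_n-m|^2d\mu\le c\cdot C^{2d/(2p+d^*)}\,\bar n^{-2p/(2p+d^*)},$$
*where $c$ depends only on $d,p,\beta,r,s,L,M$ and $\sigma_0$.*

For $r=s=\infty$ and $\beta>2p$ this is the bound (1), including its dependence on $C$, now for every $p>0$.

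If $p\le1$ and $r<\beta/p$, condition (B1) improves automatically. Indeed, $|m(x)-m(0)|\le C\|x\|^p$ gives $|m(0)|\le L+CM^{p/\beta}$, and hence $\|m\|_{\beta/p}\le L+2CM^{p/\beta}$. So $\mathcal D$ lies between two classes with $r=\beta/p$, and nothing is lost by assuming
$$p>1\quad\text{or}\quad r\ge\beta/p.\tag{9}$$
With this normalization, the dependence on $n$ in Theorem 1 is always optimal.

**Theorem 2** *Assume (9). For all $C,L,M,\sigma_0>0$,*
$$\liminf_{n\to\infty}\ \bar n^{2p/(2p+d^*)}\,\mathcal R_n(\mathcal D)>0 .$$
*This remains true for the subclass in which $m(0)=0$ and $Y$ is conditionally normal given $X$.*

Thus, under (9), Stone's rate is attainable if and only if $\kappa\le1$ and $2p/\beta+4p/(ds)<1$.

**Corollary 1** *Assume (B2) and (B4).*

*(a) If $|m|\le L$ and $\sigma\le\sigma_0$, the minimax risk is of order*
$$n^{-2p/(2p+d)}\ \ (\beta>2p),\qquad(\log n/n)^{2p/(2p+d)}\ \ (\beta=2p),\qquad n^{-\beta/(\beta+d)}\ \ (\beta<2p).$$

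*(b) If the only further assumption is $\mathbf E|Y|^r\le L^r$, where $2<r<\infty$, then the minimax risk is of order $n^{-2p/(2p+d)}$ if and only if $2p/\beta+4p/(dr)<1$ and, in case $p>1$, also $r\ge2+4p/d$.*

*(c) If $p\le1$, $\beta>2p$, $\sigma\le\sigma_0$ and $|m(0)|\le L$, the minimax risk is of order $n^{-2p/(2p+d)}+n^{-(1-2p/\beta)}$. So boundedness of $m$ can be dropped at no cost if and only if $\beta\ge2p(2p+d)/d$.*

*Proof.* For (a) take $r=s=\infty$. The regression functions in Section 4 are then bounded on all of $\mathbb R^d$.

In (b), Jensen's inequality gives $\|m\|_r\le L$ and $\|\sigma\|_r\le L$. Conversely, $(\mathbf E|Y|^r)^{1/r}\le\|m\|_r+c\|\sigma\|_r$ for conditionally normal $Y$. So both theorems apply with $s=r$, where for $p\le1$ the exponent in (B1) is first raised to $\max\{r,\beta/p\}$.

For (c) take $r=\beta/p$ and $s=\infty$. □

We turn to adaptation. Let $\ell=\lceil\log_2n\rceil$. From the first $\lfloor n/2\rfloor$ observations compute the estimates above, with $F_j=\emptyset$, for all admissible parameters with
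$$k,\ J,\ \log_2Q\in\{0,\dots,\ell\},\qquad\gamma\in\{i/\ell:\ i\in\mathbb Z,\ |i|\le\ell^2\}.\tag{10}$$
Let $V$ be their linear span. Define $\tilde m_n$ by applying (3) to the remaining observations, with $W$ given by the single fit $(T,V,\alpha)$. Here $T$ consists of all indices, $\alpha=\frac12n^{-\eta/(1+\eta)}$, and the rows outside $G$ are zero.

This estimate depends on the class only through $\eta$. In particular, it is the same for all classes with $r\le s$.

**Theorem 3** *Let $s>2$. If $\kappa<1$ or $\beta<pr$, then*
$$\limsup_{n\to\infty}\ \bar n^{2p/(2p+d^*)}\sup_{(X,Y)\in\mathcal D}\mathbf E\int|\tilde m_n-m|^2d\mu<\infty .$$
*In the remaining case the same rate is attained up to a factor $(\log n)^5$.*

The first assertion covers all of Corollary 1(a). We do not know whether a logarithmic loss is necessary in the remaining case.

**Remark.** Some information on $(r,s)$ is indispensable. Let $p=2$, $d=4$, $\beta=40$ and $C=L=M=\sigma_0=1$. The classes with $(r,s)=(6,\infty)$ and $(r,s)=(\infty,5/2)$ both have $\kappa<1$, and hence minimax rate $n^{-1/2}$. No estimate attains this rate on both.

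To see this, put $w=n^{-15/22}$ and $A=w^{-1/6}$. Let $X$ equal the first unit vector $e_1$ with probability $w$, and let $X=0$, $Y=0$ otherwise. Under the first distribution, $Y=A$ when $X=e_1$. It lies in the first class, with linear $m$. Under the second, given $X=e_1$, we have $Y=A(1-nw)$ with probability $1/(nw)$ and $Y=A$ otherwise. Then $m=0$ and $\sigma^2(e_1)\le nwA^2=w^{-4/5}$, so it lies in the second class. The two samples can be coupled to agree with probability $(1-1/n)^n\ge1/4$. Therefore the two risks of any estimate add up to at least $wA^2/8=n^{-5/11}/8$.

## 3 Proof of Theorem 1

We begin with the properties of a single fit. Part (a) is the reweighting theorem of Cohen et al. (2015), and we include a short proof.

**Lemma 1** *Let $\dim V\le N$. The fit $(T,V,\alpha)$ has the following properties.*

*(a) $|T\setminus G|\le N/\alpha$.*

*(b) For all $z\in\mathbb R^\nu$ and $f\in V$,*
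$$\sum_{i\in G}\big((Wz)_i-z_i\big)^2\le4\sum_{l\in T}\big(z_l-f(x_l)\big)^2 .$$

*(c) For $l\in T$ we have $\sum_{i\in G}W_{il}^2\le4H_{ll}\le4\alpha$. Moreover, $\sum_{l\in T}H_{ll}\le N$.*

*Proof.* (a) Let $f_1,\dots,f_N$ span $V$, and put $v_i=(f_1(x_i),\dots,f_N(x_i))^\top$. For $t>0$ and $y\in[0,1]^T$ let $A_t(y)=tI+\sum_{l\in T}y_lv_lv_l^\top$. Let $y^t$ maximize $\sum_iy_i$ over the nonempty compact set of $y\in[0,1]^T$ with
$$y_i\,v_i^\top A_t(y)^{-1}v_i\le\alpha\qquad(i\in T).$$
Increasing $y_i$ does not increase the left-hand side of any other constraint. Hence $y_i^t<1$ forces equality in the $i$-th constraint. The left-hand sides add up to $\mathrm{tr}(I-tA_t(y)^{-1})\le N$, so at most $N/\alpha$ coordinates of $y^t$ are less than one.

By the Cauchy–Schwarz inequality, $y_i^t(\xi^\top v_i)^2\le\alpha\,\xi^\top A_t(y^t)\xi$ for all $\xi\in\mathbb R^N$. A limit point $y^0$ of $y^t$ as $t\to0$ therefore satisfies (4). It also has at most $N/\alpha$ coordinates less than one. Since $u\ge y^0$, (a) follows.

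(b) Put $\tilde z_l=\sqrt{u_l}z_l$ for $l\in T$. For $i\in G$, (5) gives
$$(Wz)_i-z_i=\frac{(H\tilde z-\tilde z)_i}{1-H_{ii}} .$$
Now use $H_{ii}\le1/2$ and $\|H\tilde z-\tilde z\|^2\le\sum_{l\in T}u_l(z_l-f(x_l))^2$.

(c) This follows from $W_{il}^2\le4H_{il}^2$, $\sum_iH_{il}^2=H_{ll}$ and $\mathrm{tr}\,H\le N$. □

**Step 1. Reduction to the design points.** Inserting $(X,Y)$ into the sample at position $i$ gives an i.i.d. sample of size $\nu$. Since $W_{ii}=0$, the $i$-th term of (3) is unchanged if the zero in $\mathbf y^i$ is replaced by $Y$. From now on let $W=W(X_1,\dots,X_\nu)$. Jensen's inequality and conditioning on the design give
$$\mathbf E\int|m_n-m|^2d\mu\le\frac1\nu\sum_{i=1}^\nu\mathbf E\Big(\sum_lW_{il}Y_l-m(X_i)\Big)^2=\mathbf EB+\mathbf E\Sigma,\tag{11}$$
where
$$B=\frac1\nu\sum_i\Big(\sum_lW_{il}m(X_l)-m(X_i)\Big)^2,\qquad\Sigma=\frac1\nu\sum_{i,l}W_{il}^2\sigma^2(X_l).$$

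Write $[f]_q=(\nu^{-1}\sum_i|f(X_i)|^q)^{1/q}$, with the maximum for $q=\infty$. Let $2\le q\le\infty$, and let $S$ be any index set, possibly random, with $|S|\le\nu w$. The inequalities of Hölder and Jensen yield
$$\frac1\nu\sum_{i\in S}f(X_i)^2\le w^{1-2/q}[f]_q^2,\qquad\mathbf E[f]_q^2\le\|f\|_q^2.\tag{12}$$

**Step 2. The parameters.** By (2), $\kappa=\max\{a,b\}+\lambda\max\{b,g\}$ and
$$\lambda\max\{b,g\}\le\kappa-b\le\Delta(1-b).\tag{13}$$
Since $\varepsilon^{\lambda+\Delta}=C^2\bar n^{-\lambda}$, $\bar n\le n$ and $C\ge1$, we have
$$C^2n^{-\lambda}\le\varepsilon^{\lambda+\Delta},\qquad n^{-1}\le\varepsilon^{1+\Delta/\lambda}.\tag{14}$$
From (13) we get $(1+\Delta/\lambda)(1-b)\ge1$, so $\varepsilon^{1/(1-b)}\ge1/n$. Hence
$$\nu w_j\ge12(D+a)\qquad(j<J).\tag{15}$$
This proves admissibility, and also $J\le\log_2n$.

All sums over $j$ below run over $0\le j<J$. By the choice of $J$, for each fixed $t>0$,
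$$w_J^{1-b}\le c\varepsilon,\qquad\sum_jw_j^{-t(1-b)}\le c\varepsilon^{-t}.\tag{16}$$
From $a+\lambda b\le\kappa$ and (13) we obtain
$$a+\lambda-1\le(\lambda+\Delta-1)(1-b),\qquad g\le(\Delta/\lambda)(1-b).$$
Applying (16) with $t=\lambda+\Delta-1$ and with $t=\Delta/\lambda$, and then (14), we find
$$C^2n^{-\lambda}\sum_jw_j^{1-a-\lambda}\le c\varepsilon,\qquad\frac1n\sum_jw_j^{-g}\le c\varepsilon.\tag{17}$$
Finally, (6) implies
$$K_j^{-2p}\le c\big((Qw_j^\gamma)^{-\lambda}+(nw_j)^{-\lambda}\big),\qquad\alpha_j\le c\,\frac{1+Qw_j^\gamma}{nw_j}.\tag{18}$$

**Step 3. Bias and variance.** We have $|S_j\setminus T_j|\le2q_j$. Lemma 1(a) gives $|T_j\setminus G_j|\le DK_j^d/\alpha_j=\nu w_j/6$. Thus $|S_{j+1}|\le\nu w_j/2$, and so
$$|S_j|\le\nu w_j\qquad(0\le j\le J).$$
By Taylor's theorem, some $f\in V_j$ satisfies $|f-m|\le cC(R_j/K_j)^p$ on $[-R_j,R_j]^d$. Lemma 1(b) and (12) therefore give
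$$B\le cC^2\sum_jw_jR_j^{2p}K_j^{-2p}+w_J^{1-b}[m]_r^2.\tag{19}$$
By Lemma 1(c), for all $v_1,\dots,v_\nu\ge0$,
$$\sum_{i,l}W_{il}^2v_l\le4\sum_j\alpha_j\sum_{l\in T_j}v_l.\tag{20}$$
Both bounds hold for every choice of the sets $F_j$.

Next we bound the moments of $R_j$. Put $M'=2^\beta(1+M)$, so that $\mathbf E(1+\|X\|)^\beta\le M'$. Let $q=q_j+1$. Then $q>\nu w_j/6\ge2a$ by (15), and
$$\mathbf P\{R_j^\beta>t\}\le\binom\nu q\Big(\frac{M'}t\Big)^q\le\Big(\frac{6eM'}{w_jt}\Big)^q .$$
Integration gives
$$\mathbf ER_j^{2p}\le\frac q{q-a}\Big(\frac{6eM'}{w_j}\Big)^a\le cw_j^{-a}.\tag{21}$$
This holds also when $\beta<2p$.

Insert (18) into (19) and (20). Using (12), (16), (17) and (21), we arrive at
$$\mathbf EB\le c\varepsilon+cC^2Q^{-\lambda}\,\mathbf E\sum_jw_j^{1-\lambda\gamma}R_j^{2p},\tag{22}$$
$$\mathbf E\Sigma\le c\varepsilon+c\,\frac Qn\,\mathbf E\sum_jw_j^{\gamma-1}\frac1\nu\sum_{l\in S_j}\sigma^2(X_l).\tag{23}$$
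If $J=0$ the proof is complete, so assume $J\ge1$.

**Step 4. Noncritical parameters.** Put $\delta=(1-a-\lambda g)/(1+\lambda)$. By (7) and (8),
$$1-a-\lambda\gamma=\gamma-g=\delta,\qquad C^2Q^{-\lambda}=Q/n=\varepsilon^{(\lambda+\Delta)/(1+\lambda)}.$$
So (12) and (21)–(23) give
$$\mathbf EB+\mathbf E\Sigma\le c\varepsilon+c\,\varepsilon^{(\lambda+\Delta)/(1+\lambda)}\sum_jw_j^\delta .$$
If $\kappa\le1$, then $\Delta=1$. Also $\delta>0$, because $a+\lambda g\le\kappa$ and the parameters are not critical. The sum is then bounded by a constant.

If $\kappa>1$, then
$$-\delta\le\frac{\kappa-1}{1+\lambda}=\frac{\Delta-1}{1+\lambda}(1-b),$$
and by (16) the sum is at most $c\varepsilon^{-(\Delta-1)/(1+\lambda)}$. In both cases the risk is at most $c\varepsilon$.

**Step 5. Critical parameters.** Now $a+\lambda g=1$, $\gamma=g$ and $\Delta=1$. The choice (8) gives
$$C^2Q^{-\lambda}(\log n)^{1-a}=\frac Qn(\log n)^{1-g}=\varepsilon.\tag{24}$$
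Bounding each level separately would give too large a power of $\log n$, so we apply each moment condition to all levels at once.

For $z_1,\dots,z_\nu\ge0$ let $z^{[j]}$ be the $(q_j+1)$-th largest of these numbers. Then
$$\sum_jw_jz^{[j]}\le\frac{12}\nu\sum_iz_i.\tag{25}$$
Indeed, let $N(t)=|\{i:z_i>t\}|$. If $z^{[j]}>t$, then $w_j<6N(t)/\nu$. The sum of all such $w_j$ is at most $12N(t)/\nu$, and integration over $t>0$ gives (25).

Since $0<a\le1$, concavity and (25) with $z_i=(1+\|X_i\|)^\beta$ yield
$$\mathbf E\sum_jw_j^{1-\lambda\gamma}R_j^{2p}=\mathbf E\sum_j(w_jR_j^\beta)^a\le J^{1-a}(12M')^a .$$
By (22) and (24), $\mathbf EB\le c\varepsilon$.

For the variance, suppose first that $s>2$, that is, $g<1$. Let $j(l)$ be the largest $j<J$ with $l\in S_j$, and put
$$\tau_l=\sum_{j\le j(l)}w_j^{g-1}\le cw_{j(l)}^{g-1}.$$
Then
$$\frac1\nu\sum_l\tau_l^{1/(1-g)}\le c\sum_j\frac{|S_j|}{\nu w_j}\le cJ .$$
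The double sum in (23) equals $\nu^{-1}\sum_l\tau_l\sigma^2(X_l)$. By Hölder's inequality it is at most $cJ^{1-g}[\sigma]_s^2$. Now (12) and (24) give $\mathbf E\Sigma\le c\varepsilon$.

**Step 6. Critical parameters with $s=2$.** Fix the design points. For a permutation $\pi$ of $\{1,\dots,\nu\}$, let $W^\pi$ be the matrix obtained with $F_j=\{\pi(1),\dots,\pi(q_j)\}$, and put $\Gamma_l^\pi=\sum_i(W_{il}^\pi)^2$. Among the probability vectors $(\theta_\pi)$ that minimize $\max_l\sum_\pi\theta_\pi\Gamma_l^\pi$, take the one of least Euclidean norm. It is a Borel function of the design points. The estimate in this case is (3) with
$$W=\sum_\pi\theta_\pi W^\pi .$$

The right-hand side of (19) does not depend on $\pi$. By convexity (19) holds for $W$, so $\mathbf EB\le c\varepsilon$ as in Step 5.

Since $\gamma=g=1$, relations (17), (18) and (24) give $\alpha_j\le c\varepsilon$ for all $j<J$. Given $v_1,\dots,v_\nu\ge0$, let $\pi$ arrange these numbers in decreasing order. For this $\pi$ we have $v_l\le v^{[j]}$ on $T_j$. Hence (20) and (25) imply
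$$\sum_l\Gamma_l^\pi v_l\le c\varepsilon\sum_j\nu w_jv^{[j]}\le c\varepsilon\sum_lv_l .$$
The minimax theorem for finite matrix games now gives $\max_l\sum_\pi\theta_\pi\Gamma_l^\pi\le c\varepsilon$. By convexity, $\sum_iW_{il}^2\le c\varepsilon$ for every $l$. Therefore $\mathbf E\Sigma\le c\varepsilon\|\sigma\|_2^2\le c\varepsilon$. □

## 4 Proof of Theorem 2

It suffices to construct distributions that satisfy (B1)–(B4) with some constants $C',L',M',\sigma_0'$ independent of $n$. Indeed, passing from $(X,Y)$ to $(tX,uY)$ changes these constants to $ut^{-p}C'$, $uL'$, $t^\beta M'$ and $u\sigma_0'$, and multiplies the minimax risk by $u^2$. Choosing first $t>0$ and then $u>0$ small enough meets the prescribed bounds.

We use the following form of the hypercube argument (compare Chapter 3 of Györfi et al. (2002)). Here $\Phi$ is the standard normal distribution function.

**Lemma 2** *Let $X$ take distinct nonzero values $z_1,\dots,z_N$ with probabilities $\mu_1,\dots,\mu_N>0$, and the value $0$ otherwise. For $\omega\in\{-1,1\}^N$ let $m_\omega(0)=0$ and $m_\omega(z_i)=\omega_iA_i$, where $A_i>0$. Let $Y=m_\omega(X)+\sigma(X)\xi$, where $\xi$ is standard normal and independent of $X$, $\sigma(0)=1$, and $\sigma(z_i)=\sigma_i>0$. If*
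$$2n\mu_i\le\max\{1,\sigma_i^2/A_i^2\}\qquad(1\le i\le N),\tag{26}$$
*then every estimate satisfies*
$$\max_\omega\mathbf E\int|m_n-m_\omega|^2d\mu\ge\frac{\Phi(-1)}2\sum_i\mu_iA_i^2 .$$

*Proof.* Draw $\omega$ uniformly at random, and regard the sign of $m_n(z_i)$ as a decision on $\omega_i$. A wrong decision implies $|m_n(z_i)-m_\omega(z_i)|\ge A_i$.

Let $n_i$ be the number of observations at $z_i$. Given the design and the other signs, every decision is wrong with probability at least $\Phi(-\sqrt{n_i}A_i/\sigma_i)$, the Bayes error for two normal distributions. By Markov's inequality, $n_i<2n\mu_i$ with probability at least $1/2$. On this event, (26) implies that $n_i=0$ or $n_i<\sigma_i^2/A_i^2$. So the decision is wrong with probability at least $\Phi(-1)/2$. Summing over $i$ proves the lemma. □

Fix an infinitely differentiable $\varphi:\mathbb R^d\to[0,1]$ with $\varphi(0)=1$ and support in $(-1/2,1/2)^d$. A *block* $(R,K,w,\tau)$ is constructed as follows. Partition $[R,2R]^d$ into $K^d$ cubes of side $h=R/K$. Give the center $z$ of each cube the probability $wK^{-d}$, the standard deviation $\tau$, and the bump $\pm h^p\varphi((x-z)/h)$. The amplitude of the block is $A=(R/K)^p$.

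Consider finitely many blocks with disjoint interiors and total probability at most one, and let $m_\omega$ be the sum of all their bumps. Each bump is $(p,C_\varphi)$-smooth, with $C_\varphi$ independent of $h$. Any two points meet the supports of at most two bumps, so $m_\omega$ is $(p,2C_\varphi)$-smooth. The other three conditions hold with constants independent of $n$ if the sums over the blocks
$$\sum wR^\beta,\qquad\sum wA^r,\qquad\sum w\tau^s\tag{27}$$
are at most one. For $r=\infty$ or $s=\infty$, the corresponding sum is replaced by $\max A$ or $\max\tau$. Condition (26) becomes
$$2nwK^{-d}\le\max\{1,\tau^2/A^2\},\tag{28}$$
and Lemma 2 then gives the lower bound $c\sum wA^2$.

**Case 1: $\kappa\le1$, not critical.** Use one block with $R=\tau=1$, $w=1/2$ and $K=\lceil n^{1/(2p+d)}\rceil$. The requirements (27) and (28) hold, and $wA^2\ge cn^{-2p/(2p+d)}$.

**Case 2: critical parameters.** Let $n$ be large, and put
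$$J=\Big\lfloor\frac{p\log_2n}{\beta(2p+d)}\Big\rfloor,\qquad\rho=\frac{2n}J .$$
Then $2^{J\beta}\le\rho^{2p/(2p+d)}$. For $j=1,\dots,J$ use the blocks
$$R_j=2^j,\qquad K_j=\big\lceil\rho^{1/(2p+d)}2^{-j\beta g/d}\big\rceil,\qquad w_j=\frac{2^{-j\beta}}J,\qquad\tau_j^2=2^{j\beta g}.$$
Since $\lambda g\le1$, the argument of the ceiling is at least one. Using $a+\lambda g=1$, we obtain
$$4^{-p}\,2^{j\beta}\rho^{-2p/(2p+d)}\le A_j^2\le2^{j\beta}\rho^{-2p/(2p+d)}\le1 .$$
So the quantities (27) are at most one. Moreover,
$$K_j^d\tau_j^2/A_j^2=K_j^{2p+d}\,2^{j\beta(g-a)}\ge\rho\,2^{-j\beta}=2nw_j,$$
which gives (28). The resulting lower bound is
$$c\sum_{j=1}^Jw_jA_j^2\ge c\rho^{-2p/(2p+d)}\ge c(\log n/n)^{2p/(2p+d)}.$$

In the two remaining cases $\kappa>1$, and we define $w\in(0,1)$ by
$$nw^{1+\eta+(a-b)_+/\lambda}=1.\tag{29}$$
The exponent equals $1-b+(\kappa-b)/\lambda=(1-b)(1+\Delta/\lambda)$. Hence $w^{1-b}=n^{-2p/(2p+d^*)}$, and it suffices to prove the lower bound $cw^{1-b}$.

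**Case 3: $\kappa>1$ and $a\ge b$.** Use one block with this $w$ and
$$R=w^{-1/\beta},\qquad K=\lceil2w^{-(a-b)/(2p)}\rceil,\qquad\tau^2=w^{-g}.$$
Then $3^{-2p}w^{-b}\le A^2\le w^{-b}$, and the quantities (27) are at most one. By (29),
$$2nwK^{-d}\le nw^{1+(a-b)/\lambda}=w^{-\eta}\le\max\{1,\tau^2/A^2\}.$$
Thus (28) holds, and $wA^2\ge cw^{1-b}$.

**Case 4: $\kappa>1$ and $a<b$.** Here $r<\beta/p$, so $p>1$ by (9). Every linear function is then $(p,C)$-smooth. Apply Lemma 2 with $N=1$ and
$$z_1=e_1,\qquad\mu_1=w/2,\qquad A_1^2=w^{-b},\qquad\sigma_1^2=w^{-g},\qquad m_\omega(x)=\omega A_1\,e_1^\top x .$$
Then $\|m_\omega\|_r\le1$, $\|\sigma\|_s\le2$ and $\|X\|\le1$. By (29),
$$2n\mu_1=w^{-\eta}=\max\{1,\sigma_1^2/A_1^2\}.$$
So (26) holds, and $\mu_1A_1^2=w^{1-b}/2$. □

## 5 Proof of Theorem 3

We may assume $C\ge1$. In this section constants may depend on all parameters of $\mathcal D$.

Consider the parameters (7), (8) for the sample size $\lfloor n/2\rfloor$. For large $n$ they satisfy $k,J,|\gamma|\le\ell$ and $1\le Q\le2^\ell$. Round $Q$ and $\gamma$ to the grid (10). This preserves admissibility and changes each $Qw_j^\gamma$, $j<J$, by a factor between $1/4$ and $4$. So (18) remains true with the unrounded $Q$ and $\gamma$ on its right-hand sides.

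Apart from admissibility, (18) is the only property of the $K_j$ used in Section 3. Hence one of the estimates spanning $V$, call it $f^*$, satisfies
$$\sup_{(X,Y)\in\mathcal D}\mathbf E\|f^*-m\|_2^2\le c\,\bar n^{-2p/(2p+d^*)}.\tag{30}$$

Now condition on the first $\lfloor n/2\rfloor$ observations. Then $V$ is a fixed space of dimension at most $N=(\ell+1)^3(2\ell^2+1)$. Apply (11) with $\nu=\lceil n/2\rceil+1$. By Lemma 1(a), Lemma 1(b) and (12),
$$B\le4[f^*-m]_2^2+\Big(\frac N{\alpha\nu}\Big)^{1-b}[m]_r^2 .$$
By Lemma 1(c) and Hölder's inequality,
$$\Sigma\le\frac4\nu\sum_lH_{ll}\sigma^2(X_l)\le4\Big(\frac1\nu\sum_lH_{ll}^{1/(1-g)}\Big)^{1-g}[\sigma]_s^2\le4\alpha^g\Big(\frac N\nu\Big)^{1-g}[\sigma]_s^2 .$$
Insert $\alpha=\frac12n^{-\eta/(1+\eta)}$ and use $1+\eta-g\ge1-b$. Taking expectations and applying (30), we obtain
$$\sup_{(X,Y)\in\mathcal D}\mathbf E\int|\tilde m_n-m|^2d\mu\le c\,\bar n^{-2p/(2p+d^*)}+c(\log n)^5\,n^{-(1-b)/(1+\eta)}.\tag{31}$$

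Finally, (13) gives
$$\frac{1+\eta}{1-b}=1+\frac{\max\{b,g\}}{1-b}\le1+\frac\Delta\lambda=\frac{2p+d^*}{2p},$$
which proves the second assertion. If $\beta<pr$, then $a>b$ and the first inequality in (13) is strict. If $\kappa<1$, the second one is strict. In either case the last term of (31) is of smaller order than the first. □
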